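# Sharp limits of global stability for logit day-to-day dynamics in a single boarding queue

Claude

*Autonomous unpublished manuscript*

## Abstract

Akamatsu, Satsukawa and Oyama (2023) proposed a schedule-based transit assignment model with boarding queues and stated that its day-to-day flow dynamic is globally stable. This study examines how far that statement extends in the simplest case of the model: one train with room for everyone, one origin-destination pair, and logit choice among $L$ arrival slots. The equilibrium is always unique, but an eight-slot example shows that it can be unstable. It is globally stable for every $L$ if the boarding cost is concave over the occupied range, or if an elasticity index $\rho$ is at most one.

Our main result is that arbitrarily complex behavior occurs immediately beyond both conditions. Every smooth inward-pointing vector field on an odd-dimensional ball, accompanied by a fast rotation, is reproduced to any $C^1$ accuracy on a full-dimensional set of flow patterns, up to changes of coordinates and time. The boarding cost can be taken arbitrarily close to linear over the occupied range, or it can be a strictly convex barrier with $\rho$ arbitrarily close to one. The number of slots and the other data depend on the field and the accuracy. In particular, one queue can have any finite number of stable cycles, or chaotic trajectories from an open set of initial states, even when its equilibrium is locally stable.

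*Keywords:* transit assignment, boarding queue, logit dynamic, global stability, chaos

## 1. Introduction

Passengers on a crowded line arrive early to obtain a better place in the boarding queue. They trade waiting time against queue position and revise this choice from day to day. An equilibrium assignment predicts the outcome only if these revisions settle down.

Akamatsu et al. (2023) developed an analytical model of this process. The cost of a boarding-queue link increases with the number of passengers who board no later than its users, and diverges at the vehicle capacity. Their Theorem 6.5 states that the flow dynamic is globally asymptotically stable. The proof uses monotonicity of the link costs, which their Lemma 3.1 infers from a triangular Jacobian with positive diagonal. That inference is invalid. The matrix with rows $(1,0)$ and $(9,9)$ has the form of their Jacobian, and its quadratic form equals $-5$ at $(2,-1)$.

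Three questions therefore arise:

(1) whether the stability statement itself fails,

(2) under which conditions it can be recovered, and

(3) which long-run behavior is possible once those conditions are slightly violated.

One might expect a restrictive answer to the third question. All passengers in a single queue face the same cost function, interactions run only from front to back, and the equilibrium is unique. This study shows that such a queue can nevertheless imitate any dissipative flow, in the approximate sense of Definition 6.1. This happens arbitrarily close to each of two classes of globally stable instances, provided that enough arrival slots are available.

Section 2 discusses earlier work. Sections 3 and 4 describe the model and its equilibrium. Section 5 rewrites the dynamic in terms of polynomials and gives the counterexample. Section 6 presents the stability conditions and the main theorem, and Section 7 concludes. The longer proofs are in the appendices.

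## 2. Related literature

### 2.1. Transit assignment and the stability of queues

Boarding priority in timetable networks was modeled by Nguyen et al. (2001). Harks et al. (2024) and Feng et al. (2026) studied the existence and computation of deterministic equilibria with priority, and the latter also exhibited multiple equilibria.

Day-to-day instability has mainly been studied for departure time choice at a road bottleneck. Guo et al. (2018) and Iryo (2019) established instability for standard evolutionary dynamics, and Lamotte and Geroliminis (2021) examined when the cost map is monotone. Bar-Gera et al. (2026) proved instability for a class of local, order-preserving dynamics with heterogeneous travelers. These results concern the failure of convergence. Our question is which attractors can occur instead.

### 2.2. Theoretical analysis of evolutionary dynamics

The logit dynamic converges in monotone games (Hofbauer and Sandholm, 2009). It also converges when the noise is large relative to the cost interactions (Cianfanelli and Como, 2023; Wang, 2026).

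In the other direction, Chotibut et al. (2020) proved chaos in routing games under discrete-time learning with large effective steps. Following Smale (1976), Andrade et al. (2021) showed that continuous-time replicator dynamics approximate arbitrary flows. This is the closest result to ours in game theory. In their construction the whole payoff matrix is free, and the flow is reproduced on an embedded submanifold.

Our proof follows the strategy for realizing vector fields developed for parabolic equations by Fiedler and Poláčik (1990), Poláčik (1995) and Vakulenko (2000). One places many eigenvalues on the imaginary axis and then prescribes the reduced dynamics through a small nonlinearity. The task here is to do both with a single increasing function of one variable, while keeping all other modes stable and staying close to a globally stable instance.

### 2.3. Contributions of the study

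- **Stability conditions for one queue.** We give a counterexample to the stability theorem of Akamatsu et al. (2023) and two sufficient conditions that are valid for any number of slots (Theorem 6.1). The first restores their Lyapunov argument. The second uses Hilbert's projective metric, a standard tool of nonlinear Perron–Frobenius theory (Lemmens and Nussbaum, 2012).

- **Arbitrary dynamics next to both conditions.** If the number of slots is unrestricted, an arbitrarily small relaxation of either condition permits the approximate realization of every target field (Theorem 6.2). In particular, the constant in the condition $\rho\le1$ is optimal. To our knowledge, this is the first such realization theorem, and the first proof of chaos, for continuous-time arrival choice in a first-in-first-out (FIFO) queue.

## 3. Problem settings

### 3.1. Time-space network with one boarding queue

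One train runs between two stations, and the total demand is one. Each passenger chooses one of $L\ge2$ arrival slots, where slot 1 is the earliest. Let $z_l$ be the flow on the $l$-th boarding-queue link. The flow on the following on-board link is
$$x_l=z_1+\dots+z_l .$$
Each path contains exactly one boarding-queue link. The feasible flow patterns are therefore the points of
$$\Delta=\{z\in\mathbb R^L_+ : x_L=1\}.$$
This is the network of Akamatsu et al. (2023) with a single boarding queue.

### 3.2. Travel cost

**Assumption 3.1.** The capacity satisfies $\mu>1$. The boarding cost $f:[0,\mu)\to\mathbb R$ is smooth, $f'>0$, and $f(x)\to\infty$ as $x\to\mu$.

The $l$-th boarding-queue link costs $\beta(L-l)+f(x_l)$, where $\beta\ge0$ is the waiting cost per slot. Each access or on-board link costs $\gamma\ge0$ times its flow. The remaining links are common to all paths. Up to a constant, path $l$ therefore costs
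$$c_l(z)=\beta(L-l)+f(x_l)+\gamma\Big(z_l+\sum_{k=l}^{L}x_k\Big).\tag{3.1}$$

Adding a constant to $f$ has no effect on choices, so costs may be taken positive. For $\gamma>0$, all modeling assumptions of Akamatsu et al. (2023) hold. Every $z\in\Delta$ is within capacity.

## 4. Equilibrium assignment and day-to-day dynamic

In the network generalized extreme value (NGEV) route choice model, take a common scale $\theta>0$. At the $l$-th on-board node, use allocation parameter $1/l$ for the boarding-queue link and $(l-1)/l$ for the on-board link. The allocation parameters then have product $1/L$ along every path, so the choice probabilities are logit:
$$F_l(z)=\frac{w_l(z)}{\sum_kw_k(z)},\qquad w_l(z)=e^{-\theta c_l(z)}.$$
We freely multiply all weights $w_l$ by a common positive constant. The flow dynamic of Akamatsu et al. (2023), called NGEV Dynamic-D there, becomes
$$\dot z=F(z)-z.\tag{4.1}$$

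An *instance* is a tuple $(L,\theta,\beta,\gamma,\mu,f)$, and an *equilibrium* is a rest point of (4.1). Every trajectory lies in the relative interior of $\Delta$ for $t>0$.

**Proposition 4.1.** Every instance has exactly one equilibrium $z^*$, and all its components are positive.

**Proof.** Brouwer's theorem gives a fixed point of $F$, and $F>0$. At a fixed point, $\theta^{-1}\ln z_l+c_l$ does not depend on $l$. Hence, with $x_0=0$, the numbers
$$\pi_l=\theta^{-1}\ln(x_l-x_{l-1})+\gamma(x_l-x_{l-1})+f(x_l)$$
satisfy $\pi_{l+1}=\pi_l+\beta+\gamma x_l$. The expression defining $\pi_l$ is strictly increasing in $x_l$ and decreasing in $x_{l-1}$. By induction, $x_1$ determines all $\pi_l$ and $x_l$, and a larger $x_1$ makes all of them strictly larger. Only one value of $x_1$ can give $x_L=1$. ∎

## 5. Equivalent polynomial formulation

For $u\in\mathbb R^L$, write $\hat u(\zeta)=\sum_lu_l\zeta^{l-1}$. Fix a positive reference flow $p\in\Delta$ such that $\hat p$ has simple roots $\zeta_1,\dots,\zeta_{L-1}$. No root is a positive real number. Put
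$$\bar x_l=p_1+\dots+p_l,\qquad \xi_l=x_l-\bar x_l .$$
Since $\xi_L=0$, we have
$$(1-\zeta)\hat\xi(\zeta)=\hat z(\zeta)-\hat p(\zeta).\tag{5.1}$$

Define
$$Y_j=\hat p(2)\,\frac{\hat z(\zeta_j)}{\hat z(2)}.$$
We keep one real coordinate for each real root and one complex coordinate for each conjugate pair, so that $Y\in\mathbb R^{L-1}$.

**Lemma 5.1.** The variables $Y$ are smooth coordinates on $\Delta$ near $p$. The linear part $\ell_l(Y)$ of $\xi_l$ is determined by
$$(1-\zeta_j)\sum_{l<L}\ell_l(Y)\zeta_j^{l-1}=Y_j\quad\text{for all }j.\tag{5.2}$$

**Proof.** The derivative of $Y$ at $p$ sends a tangent vector $u$ to $(\hat u(\zeta_j))_j$. If this vanishes, then $\hat u$ has $L$ distinct roots, because also $\hat u(1)=0$. Thus $u=0$, and the inverse function theorem applies. Equation (5.2) follows from (5.1). ∎

**Lemma 5.2.** Suppose that, near $p$, the weights have the form $w_l=p_l-\kappa\xi_l+r_l(z)$.

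(i) If $r=O(|z-p|^2)$, then $p$ is the equilibrium, and its eigenvalues under (4.1) are $\kappa/(\zeta_j-1)-1$.

(ii) If $\kappa=1$, then in the time $s$ defined by $ds=\hat w(1)\,dt$,
$$\frac{dY_j}{ds}=\lambda_jY_j+\frac{\hat p(2)\hat r(\zeta_j)-Y_j\hat r(2)}{\hat z(2)},\qquad \lambda_j=\frac{2-\zeta_j}{\zeta_j-1}.\tag{5.3}$$

**Proof.** By (5.1),
$$\hat w=\hat p+\kappa\,\frac{\hat z-\hat p}{\zeta-1}+\hat r .$$
In particular, $\hat w(\zeta_j)=\kappa\hat z(\zeta_j)/(\zeta_j-1)+\hat r(\zeta_j)$. The dynamic reads $d\hat z/dt=\hat w/\hat w(1)-\hat z$. In case (i), $\hat w(1)=1$ at $p$, and evaluation at $\zeta_j$ diagonalizes the linearization.

In case (ii), we also have $\hat w(2)=\hat z(2)+\hat r(2)$. Applying the quotient rule to $d\hat z/ds=\hat w-\hat w(1)\hat z$ gives (5.3). ∎

Thus the dynamic is exactly linear in these coordinates when $\kappa=1$ and $r=0$. A direct calculation gives
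$$\operatorname{Re}\lambda_j=\frac{\frac14-|\zeta_j-\frac32|^2}{|\zeta_j-1|^2}.\tag{5.4}$$
We call $|\zeta-\frac32|=\frac12$ the *critical circle*. Roots outside it correspond to stable modes.

**Example 5.1 (An unstable equilibrium).** Take
$$L=8,\quad \theta=1,\quad \beta=5\ln2,\quad \gamma=0,\quad \mu=\tfrac{256}{255},\quad f(x)=-6\ln(1-x/\mu).$$
Let $p_l=2^{-l}\mu$, so that $\mu-\bar x_l=p_l$. Up to a common factor,
$$w_l=p_l^{-5}(p_l-\xi_l)^6=p_l-6\xi_l+O(\xi_l^2).$$
The roots of $\hat p$ are $2e^{2\pi ij/8}$ for $j=1,\dots,7$. By Lemma 5.2(i), the equilibrium $p$ has an eigenvalue with real part
$$\frac{6(\sqrt2-1)}{5-2\sqrt2}-1>0.14 .$$
The unique equilibrium and its Jacobian depend continuously on $\gamma$, so the instability persists for small $\gamma>0$. Theorem 6.5 of Akamatsu et al. (2023) is therefore false as stated.

## 6. Global stability and its limits

### 6.1. Two Lyapunov functions

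Define the *elasticity index*
$$\rho=\theta\Big[\max_{0\le x\le1}(1-x)f'(x)+\gamma L\Big].$$
For $\gamma=0$, this is the largest elasticity of the weight $w_l$ with respect to $1-x_l$, the number of passengers behind slot $l$.

**Theorem 6.1 (Global stability).** The equilibrium is globally asymptotically stable under (4.1) if

(a) $f$ is concave on $[0,1]$, or

(b) $\rho\le1$.

**Proof.** (a) Let $J$ be the Jacobian of $c$. Let $u$ be tangent to $\Delta$, with partial sums $U_l$, and put $a_l=f'(x_l)$. Using $2u_lU_l=u_l^2+U_l^2-U_{l-1}^2$ and $U_L=0$, we obtain
$$u\cdot Ju=\frac12\sum_la_lu_l^2+\frac12\sum_{l<L}(a_l-a_{l+1})U_l^2+\gamma\sum_l(u_l^2+U_l^2)\ge0 .$$
The argument of Hofbauer and Sandholm (2009) now applies. The function $V=\sum_lz_l\ln(z_l/F_l(z))$ is continuous and nonnegative, and it vanishes only at $z^*$. For $t>0$,
$$\dot V=-\theta\,\dot z\cdot J\dot z+\sum_l(F_l-z_l)\ln(z_l/F_l)\le-V .$$

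(b) Extend the weights to the positive orthant by $W(Z)=|Z|_1\,w(Z/|Z|_1)$. With $z=Z/|Z|_1$ and $\mathbf 1_j$ the $j$-th unit vector,
$$\frac{\partial W_l}{\partial Z_j}=w_l(z)\big[1-\theta\,\nabla c_l(z)\cdot(\mathbf 1_j-z)\big].$$
In the direction $\mathbf 1_j-z$, each $x_k$ changes at rate at most $1-x_k$, and $z_l$ at rate at most 1. The bracket is therefore at least $1-\rho\ge0$. For $j=L$, no $x_k$ increases, so the bracket is at least $1-\theta\gamma>0$. Thus $W$ is homogeneous and order-preserving, and every $W_l$ is strictly increasing in $Z_L$.

We have $w(z^*)=Cz^*$ for some $C>0$. For positive $z\ne z^*$ in $\Delta$, let $r_-<r_+$ be the smallest and largest ratios $z_l/z_l^*$. From $r_-z^*\le z\le r_+z^*$ we get
$$Cr_-z^*\le w(z)\le Cr_+z^* .$$
The ratio $z_L/z_L^*$ cannot equal both $r_-$ and $r_+$, so one of these two inequalities is strict in every component. If $j$ attains $r_+$ and $k$ attains $r_-$, it follows that
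$$\frac{d}{dt}\ln\frac{z_j}{z_k}=\frac{w_j/z_j-w_k/z_k}{\sum_lw_l}<0 .$$
Hence the Hilbert distance $\ln(r_+/r_-)$ is a strict Lyapunov function. Its sublevel sets are compact in the relative interior of $\Delta$, which completes the proof. ∎

For $\gamma=0$, condition (b) covers the convex barriers $f(x)=-\kappa\ln(1-x/\mu)$ with $\theta\kappa\le1$, however small the spare capacity $\mu-1$ is.

### 6.2. Realization of arbitrary dynamics

Let $B^m$ denote the closed unit ball of $\mathbb R^m$. A *target* is a smooth vector field $g$ on $B^m$, with $m$ odd, such that $g(b)\cdot b<0$ for $|b|=1$. A field in even dimension can be included by appending a rapidly contracting coordinate. All $C^1$ bounds refer to Euclidean and operator norms.

**Definition 6.1 (Realization).** An instance *$\eta$-realizes* $g$ if there are

- a forward invariant set $\mathcal U\subset\Delta$,
- a diffeomorphism $(\phi,b,v):\mathcal U\to(\mathbb R/\mathbb Z)\times B^m\times B^{L-2-m}$, and
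- a time change $d\tau=\sigma(z)\,dt$, with $\sigma$ smooth and positive,

in which (4.1) becomes
$$\frac{d\phi}{d\tau}=\Omega,\qquad \frac{db}{d\tau}=g(b)+e_b(\phi,b,v),\qquad \frac{dv}{d\tau}=\nu\,[Hv+e_v(\phi,b,v)].\tag{6.1}$$
Here $\Omega$ is a positive integer, $\nu\ge1/\eta$, the matrix $H$ satisfies $v\cdot Hv\le-|v|^2$, and $\|e_b\|_{C^1},\|e_v\|_{C^1}\le\eta$.

In words, the passenger flows oscillate with phase $\phi$, and the shape $b$ of the oscillation follows the prescribed field. All other directions contract rapidly. The set $\mathcal U$ has the full dimension $L-1$.

**Theorem 6.2 (Arbitrary dynamics).** Let $g$ be a target and let $0<\eta<1$. Each of the following classes contains an instance, with $\beta=1/L$ and $\gamma>0$, that $\eta$-realizes $g$.

(a) *Nearly linear cost.* The capacity $\mu>1$ is prescribed, $\theta=L$, and
$$|f'(x)-1|<\eta\quad\text{on }[0,1].$$

(b) *Nearly logarithmic convex barrier.* Here $\theta=1$, $\rho<1+\eta$, and
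$$|(\mu-x)f'(x)-1|<\eta,\qquad |(\mu-x)^2f''(x)-1|<\eta\quad\text{on }[0,\mu).$$

In both classes the unique equilibrium can be made either locally asymptotically stable or unstable. The same statements hold with $\gamma=0$.

The proof rests on two lemmas. Put $R=1$ for class (a) and $R=2$ for class (b). Given $N\ge1$, put $\omega=2\pi/L$ and prescribe, for $j=1,\dots,N$,
$$\lambda_j=\begin{cases}-i/(j\omega)&\text{if }R=1,\\ -2ij\omega&\text{if }R=2,\end{cases}\qquad \zeta_j=1+\frac1{1+\lambda_j}.\tag{6.2}$$
These $\zeta_j$ lie on the critical circle. When they are roots of $\hat p$, we write $Y=(a,Y^-)$, where $a\in\mathbb C^N$ collects their coordinates. A polynomial map on $\mathbb C^N$ always means a polynomial in the real and imaginary parts.

**Lemma 6.1 (Reference flow).** Fix $R\in\{1,2\}$ and $N,d\ge1$. For every sufficiently large $L$, there is a positive $p\in\Delta$ with the following properties.

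(i) For some $C_L>0$, we have $p_l=C_LR^{-l}(1+O(1/L))$ uniformly in $l$.

(ii) The roots of $\hat p$ are simple and include the points (6.2) and their conjugates. All other roots lie outside the critical circle.

(iii) Let $G:\mathbb C^N\to\mathbb C^N$ be a polynomial map of degree at most $d$ with $G(0)=0$. Then there are real polynomials $\psi_l$ of one variable, with $\psi_l(0)=0$, such that
$$\sum_{l<L}\zeta_j^{l-1}\psi_l(\ell_l(a,0))=G_j(a),\qquad j=1,\dots,N.\tag{6.3}$$

**Proof.** See Appendix A. ∎

**Lemma 6.2 (Reference cost).** Let $p$ satisfy Lemma 6.1(i), and take $\beta,\theta$ as in the corresponding class of Theorem 6.2. For sufficiently large $L$, there is a function $f^0$ that satisfies Assumption 3.1 and the derivative bounds of that class with $\eta/2$ in place of $\eta$, and that coincides near each $\bar x_l$ with
$$f_l(x)=\beta l-\theta^{-1}\ln(p_l+\bar x_l-x).\tag{6.4}$$

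**Proof.** See Appendix B. ∎

**Proof of Theorem 6.2.** We give the outline here and the full proof in Appendix C. With cost $f^0$ and $\gamma=0$, the weights near $p$ are proportional to $p_l-\xi_l$. By (5.3), the dynamic is then a periodic rotation of $a$ together with a contraction of $Y^-$. Near $p$, the variables $x_l$ range over disjoint intervals, so one perturbation of $f^0$ can add a different small function of $\xi_l$ to each weight. By (6.3), these functions can be chosen to produce the required drift transverse to the rotation. ∎

Let $\varphi_t$ denote the flow of (4.1) in the original time $t$.

**Corollary 6.1 (Cycles and chaos).** For every $0<\eta<1$, each class of Theorem 6.2 contains instances with $\gamma>0$ of the following kinds.

(i) For any given $k$, there are at least $k$ distinct asymptotically stable periodic orbits.

(ii) Every $z$ in a nonempty open subset of $\Delta$ has a positive Lyapunov exponent:
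$$\limsup_{t\to\infty}\frac1t\ln\|D\varphi_t(z)\|>0 .$$

In both cases the equilibrium may be required to be locally asymptotically stable.

**Proof.** See Appendix D. ∎

### 6.3. Some remarks on the theorems

First, the two boundaries have a common geometric explanation. For $p_l\propto R^{-l}$, the roots of $\hat p$ lie on the circle $|\zeta|=R$. This circle is tangent to the critical circle exactly when $R=1$ or $R=2$. The first tangency corresponds to linear cost and the second to the logarithmic barrier. Near either point of tangency, a displacement of order $L^{-2}$ makes any fixed number of modes neutral.

Second, the angle $\phi$ cannot be omitted from Definition 6.1. Without it, a target with two hyperbolic sinks would produce two equilibria for small $\eta$, contrary to Proposition 4.1.

Third, Theorem 6.2 is an existence result. The number of slots and the cost function depend on $g$ and $\eta$. In class (a) the logit scale grows with $L$, and in class (b) the train is almost full. The constructed region $\mathcal U$ is small and the motion of $b$ is slow. We do not claim that chaos occurs for calibrated parameter values.

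## 7. Concluding remarks

For a single boarding queue, the equilibrium of the model of Akamatsu et al. (2023) with costs (3.1) and logit choice is unique, but it need not be stable. Stability holds for every number of slots when the boarding cost is concave on the occupied range or when $\rho\le1$. Neither condition tolerates any fixed relaxation of the kinds in Theorem 6.2. Just beyond either one, there is no uniform bound on the number of stable cycles, and chaos can coexist with a locally stable equilibrium. Thus uniqueness together with a linear stability test does not justify global convergence, even for one train.

Our results concern the flow dynamic. They do not address the link-cost dynamic of Akamatsu et al. (2023), or existence and uniqueness in larger networks. It remains open how few slots suffice for chaos, and whether chaos occurs for an exactly logarithmic barrier.

## Appendix A. Proof of Lemma 6.1

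**Properties (i) and (ii).** Put $\zeta_{-j}=\bar\zeta_j$. Expanding (6.2) gives, in both cases,
$$\zeta_j/R=e^{ij\omega}+O(L^{-2}),\qquad 0<|j|\le N .$$
Consider the real polynomial of degree $L-1$
$$Q(\zeta)=(1+\zeta+\dots+\zeta^{L-1})\prod_{0<|j|\le N}\frac{\zeta-\zeta_j/R}{\zeta-e^{ij\omega}} .$$
By partial fractions, the product equals $1+\sum_j\alpha_j/(\zeta-e^{ij\omega})$, where
$$\alpha_j=(e^{ij\omega}-\zeta_j/R)\prod_{k\ne j}\frac{e^{ij\omega}-\zeta_k/R}{e^{ij\omega}-e^{ik\omega}}=O(L^{-2}).$$
The estimate holds because each factor of the last product is $1+O(1/L)$.

By synthetic division, every coefficient of $(1+\dots+\zeta^{L-1})/(\zeta-e^{ij\omega})$ is a sum of at most $L$ numbers of modulus one. Hence all coefficients of $Q$ are $1+O(1/L)$.

Set $\hat p(\zeta)=Q(\zeta/R)/Q(1/R)$, which gives (i). Apart from the prescribed roots, $\hat p$ has the roots $Re^{ij\omega}$ with $N<j<L-N$. The circle $|\zeta|=R$ meets the closed disk bounded by the critical circle only at $\zeta=R$. This gives (ii).

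**Property (iii).** We show that an arbitrarily small change of $p$ gives (iii). Put $n=2N$ and factor
$$\hat p=KS,\qquad K(\zeta)=\prod_{0<|j|\le N}(\zeta-\zeta_j),\qquad S(\zeta)=\sum_{h=0}^{L-1-n}S_h\zeta^h .$$
Properties (i) and (ii) survive every sufficiently small real perturbation of $S$, followed by normalization.

By (5.2), the polynomial $\sum_{l<L}\ell_l(a,0)\zeta^{l-1}$ vanishes at all roots of $S$. It therefore equals $SA$ for a real polynomial $A(\zeta)=\sum_{h<n}A_h\zeta^h$. The map $a\mapsto A$ is a real linear isomorphism from $\mathbb C^N$ to $\mathbb R^n$. Comparing coefficients gives
$$\ell_{kn}(a,0)=\sum_{h=0}^{n-1}S_{kn-1-h}A_h,\qquad k\ge1,\ (k+1)n\le L .$$
Denote this linear form in $A$ by $\ell_{kn}(A)$. Different values of $k$ involve disjoint blocks of coefficients of $S$.

Next, let $\mathbf v_k=(\zeta_j^{kn-1})_{j=1}^N\in\mathbb C^N$. For large $L$, the $n$ numbers $\zeta_j^n$ with $0<|j|\le N$ are distinct, because $\zeta\mapsto\zeta^n$ is injective near $R$. A nontrivial real linear relation among $n$ consecutive vectors $\mathbf v_k$ would give a nonzero polynomial of degree less than $n$ vanishing at all these numbers. Hence any $n$ consecutive $\mathbf v_k$ form a real basis of $\mathbb C^N$.

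By polarization, there is a finite list of linear forms on $\mathbb R^n$ whose $e$-th powers span the homogeneous polynomials of degree $e$, for each $e=1,\dots,d$. Its length $D$ depends only on $n$ and $d$. Take $L\ge n(nD+1)$. For each $e$, consider the linear map
$$(\kappa_k)_{k=1}^{nD}\longmapsto\sum_k\kappa_k\,\ell_{kn}(A)^e\,\mathbf v_k\tag{A.1}$$
from $\mathbb R^{nD}$ to the homogeneous polynomial maps $\mathbb R^n\to\mathbb C^N$ of degree $e$.

The matrix of (A.1) depends polynomially on the coefficients of $S$. Regard these coefficients as free real variables. Because the blocks are disjoint, we can choose them so that each form in the list occurs as $\ell_{kn}$ for $n$ consecutive values of $k$. For this choice, (A.1) is onto. Some maximal minor is therefore a nonzero polynomial in the coefficients.

Consequently, all $d$ maps (A.1) are onto for an open dense set of $S$, and this set is invariant under scaling. Perturb the original $S$ into this set and normalize. Applying (A.1) to each homogeneous part of $G$ proves (iii). ∎

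## Appendix B. Proof of Lemma 6.2

**Class (a).** Here $p_l=(1+O(1/L))/L$, $\theta=L$ and $\beta=1/L$. From (6.4),
$$f_l'(\bar x_l)=\frac1{Lp_l}=1+O(1/L),$$
$$f_{l+1}(\bar x_{l+1})-f_l(\bar x_l)=\frac{1+\ln(p_l/p_{l+1})}{L}=p_{l+1}\,(1+O(1/L)).\tag{B.1}$$
Choose a smooth function $h=1+O(1/L)$ on a neighborhood of $[0,1]$ that equals $f_l'$ on a very short interval around each $\bar x_l$.

The interval $[\bar x_l,\bar x_{l+1}]$ has length $p_{l+1}$, so the integral of $h$ over it differs from (B.1) by $O(p_{l+1}/L)$. Remove this difference by adding a bump of height $O(1/L)$ in the middle third of the interval.

A suitable antiderivative $f^0$ of $h$ now agrees with every $f_l$ near $\bar x_l$. Continue it beyond a small neighborhood of 1 so that it has positive derivative and diverges at the prescribed $\mu$.

**Class (b).** Put $\mu=1+p_L$. Lemma 6.1(i) gives
$$\mu-\bar x_l=p_{l+1}+\dots+p_L+p_L=p_l\,(1+O(1/L)).$$
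In the variable $u=-\ln(\mu-x)$, the points $\bar x_l$ become points $u_l$ with spacing $\ln2+O(1/L)$. Moreover,
$$f_l=u+\frac lL-\ln\big(1+(p_l+\bar x_l-\mu)e^u\big).$$
On $|u-u_l|\le1$, the last term and its first two derivatives in $u$ are $O(1/L)$.

Using cutoffs with uniformly bounded first and second derivatives, interpolate

- from $f_l$ to $f_{l+1}$ on the middle third of $[u_l,u_{l+1}]$,
- from $u$ to $f_1$ on $[u_1-\frac12,u_1-\frac14]$, and
- from $f_L$ to $u+1$ on $[u_L+\frac14,u_L+\frac12]$.

In each case the two functions differ by $O(1/L)$ in $C^2$. The resulting function satisfies $f^0_u=1+O(1/L)$ and $f^0_{uu}=O(1/L)$ everywhere. The claim follows from
$$(\mu-x)f^0_x=f^0_u,\qquad(\mu-x)^2f^0_{xx}=f^0_{uu}+f^0_u .\qquad∎$$

## Appendix C. Proof of Theorem 6.2

We may decrease $\eta$, so assume that $\eta<\min_{|b|=1}|g(b)\cdot b|$. The choices are made in the following order: a polynomial field $G$, the number of slots $L$, an amplitude $\delta$, and a perturbation size $\varepsilon$.

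**Step 1: A polynomial field that does not depend on $L$.** Let $N=(m+1)/2$. Put
$$q_j=\operatorname{lcm}(1,\dots,N)/j\quad\text{if }R=1,\qquad q_j=j\quad\text{if }R=2 .$$
These integers have greatest common divisor one. By (6.2), $\lambda_j=-2\pi i\,\omega_0q_j$ for some $\omega_0>0$, and only $\omega_0$ depends on $L$.

The circle $\mathbb R/\mathbb Z$ acts on $\mathbb C^N$ by $\Theta_\phi a=(e^{-2\pi iq_j\phi}a_j)_j$. The point $(1,\dots,1)$ has trivial stabilizer. Let $\iota:B^m\to\mathbb C^N$ parametrize a disk centered at this point and transverse to its orbit. The map
$$\Psi(\phi,b)=\Theta_\phi\,\iota(b)$$
is injective on the circle $b=0$ and is a local diffeomorphism along it. If the disk is small enough, $\Psi$ therefore embeds $(\mathbb R/\mathbb Z)\times B^m$ in $\mathbb C^N\setminus\{0\}$. In the coordinates $(\phi,b)$, the linear field $(\lambda_ja_j)_j$ reads $(\omega_0,0)$.

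Choose a sign, and a smooth field on $\mathbb C^N$ that reads $(0,g(b))$ on the image of $\Psi$ and equals $\pm a$ near the origin. Approximate it by a polynomial in $C^1$ on a large ball, and then correct the constant and linear terms. This gives a polynomial field $G$ such that
$$G(0)=0,\qquad DG(0)=\pm I,$$
and $G$ reads $(0,g)$ on the image of $\Psi$ up to a $C^1$ error of at most $\eta/2$. Let $d$ be its degree.

**Step 2: The instance.** Fix $L$ large enough for Lemmas 6.1 and 6.2, and take $p$, $\psi_l$ and $f^0$ from them. Put $\psi_L=0$. Choose smooth cutoffs $\chi_l$ that equal one near $\bar x_l$ and have disjoint compact supports on which $f^0=f_l$. Define
$$f(x)=f^0(x)-\frac1\theta\sum_{l<L}\chi_l(x)\ln\left(1+\frac{\varepsilon\delta\,\psi_l((x-\bar x_l)/\delta)}{p_l+\bar x_l-x}\right),$$
and take any $\gamma\in[0,\varepsilon^2]$.

For fixed $\delta$, the difference $f-f^0$ is supported in a fixed compact set and tends to zero in $C^2$ as $\varepsilon\to0$. Thus Assumption 3.1 and the derivative bounds of the theorem hold for small $\varepsilon$. In class (b), we also obtain
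$$\rho\le\max_{[0,1]}(\mu-x)f'(x)+\gamma L<1+\eta .$$

On a fixed neighborhood of $p$, the weights are, up to the factor $e^{-\theta\beta L}$,
$$w_l=p_l-\xi_l+\varepsilon\delta\,\psi_l(\xi_l/\delta)+O(\varepsilon^2).\tag{C.1}$$
The last term comes from $\gamma$. From here on, $O(\cdot)$ denotes a $C^1$ bound whose constant may depend on $L$ and $\delta$, but not on $\varepsilon$.

**Step 3: The amplitude.** Substitute (C.1) and $Y=\delta y$ into (5.3). With $\Lambda=\operatorname{diag}(\lambda_j)$, taken over all coordinates, we obtain
$$\frac{dy}{ds}=\Lambda y+\varepsilon\,\mathcal N_\delta(y)+O(\varepsilon^2),\tag{C.2}$$
where
$$\mathcal N_{\delta,j}(y)=\sum_{l<L}\frac{\hat p(2)\zeta_j^{l-1}-\delta y_j2^{l-1}}{\hat z(2)}\,\psi_l(\xi_l/\delta).$$
As $\delta\to0$, we have $\hat z(2)\to\hat p(2)$ and $\xi_l/\delta\to\ell_l(y)$, in $C^1$ on bounded sets of $y$. Write $y=(a,y^-)$. By (6.3), the $a$-component of $\mathcal N_\delta(a,0)$ tends to $G(a)$ in the same sense.

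Fix $\delta$ so small that two conditions hold. First, (C.2) is valid on a ball containing all $(a,y^-)$ with $a$ in the image of $\Psi$ and $|y^-|\le1$. Second, the $a$-component of $\mathcal N_\delta(a,0)$ reads $(0,g)$ up to a $C^1$ error of at most $3\eta/4$.

**Step 4: The normal form.** Define $\mathcal U$ and its coordinates by
$$y=\big(\Psi(\phi,b),\sqrt\varepsilon\,v\big),\qquad |b|\le1,\quad |v|\le1 .$$
The dimension of $v$ is $L-1-2N=L-2-m$. Let $\Lambda^-$ be the block of $\Lambda$ acting on $y^-$. By Lemma 6.1(ii) and (5.4), there is $\alpha>0$ such that $v\cdot\Lambda^-v\le-\alpha|v|^2$. Since $\mathcal N_\delta$ is smooth, (C.2) becomes
$$\frac{d\phi}{ds}=\omega_0+O(\varepsilon),\qquad \frac{db}{ds}=\varepsilon\big[g(b)+e_0(\phi,b)+O(\sqrt\varepsilon)\big],\qquad \frac{dv}{ds}=\Lambda^-v+O(\sqrt\varepsilon),$$
where $\|e_0\|_{C^1}\le3\eta/4$.

Take $\varepsilon=\omega_0/\Omega$ for a large integer $\Omega$, and set
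$$d\tau=d\phi/\Omega=\varepsilon(1+O(\varepsilon))\,ds .$$
This yields (6.1) with
$$H=\Lambda^-/\alpha,\qquad \nu=\alpha/\varepsilon,\qquad e_b=e_0+O(\sqrt\varepsilon),\qquad e_v=O(\sqrt\varepsilon).$$
All bounds of Definition 6.1 hold for large $\Omega$. The field points strictly inward where $|b|=1$ or $|v|=1$, so $\mathcal U$ is forward invariant.

**Step 5: The equilibrium.** Because $\psi_l(0)=0$, we have $\mathcal N_\delta(0)=0$ and
$$D\mathcal N_{\delta,j}(0)=\sum_{l<L}\zeta_j^{l-1}\psi_l'(0)\,\ell_l .$$
By (6.3), the $(a,a)$ block of this derivative is $DG(0)=\pm I$.

The matrix $\Lambda$ is invertible, so (C.2) has a rest point at distance $O(\varepsilon^2)$ from the origin. This is the unique equilibrium. Its Jacobian is $\Lambda+\varepsilon D\mathcal N_\delta(0)+O(\varepsilon^2)$.

The eigenvalues of $\Lambda$ are simple. By first-order perturbation, each imaginary eigenvalue $\lambda$ moves to $\lambda\pm\varepsilon+O(\varepsilon^2)$, while the others stay in the left half-plane. The sign chosen in Step 1 therefore makes the equilibrium unstable or locally asymptotically stable. ∎

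## Appendix D. Proof of Corollary 6.1

**An estimate that does not depend on the instance.** Let $g^\tau$ be the flow of a target $g$, and fix an integer $T\ge1$. For a fixed initial phase, let $\Phi$ be the map $(b(0),v(0))\mapsto(b(T),v(T))$ of (6.1). We claim that, for $\eta\le1/2$,
$$\|\Phi-\Phi^0\|_{C^1}\le C\eta,\qquad \Phi^0(b,v)=(g^T(b),0),\tag{D.1}$$
where $C$ depends only on $g$ and $T$.

Gronwall's inequality gives $|b(\tau)-g^\tau(b(0))|\le C\eta$ on $[0,T]$. The inequality for $H$ gives $|v(T)|\le e^{-\nu T}+\eta\le2\eta$.

Let $(u_b,u_v)$ solve the variational equation with initial norm one. Then
$$\frac{d|u_b|}{d\tau}\le\|Dg\|_\infty|u_b|+\eta(|u_b|+|u_v|),\qquad \frac{d|u_v|}{d\tau}\le-\frac\nu2|u_v|+\nu\eta|u_b| .$$
The second inequality implies
$$|u_v(\tau)|\le e^{-\nu\tau/2}+2\eta\max_{[0,\tau]}|u_b| .$$
Substituting this into the first bounds both components by a constant on $[0,T]$. Hence $|u_v(T)|\le C\eta$. Also, $du_b/d\tau$ differs from $Dg(g^\tau(b(0)))u_b$ by at most $C\eta$. Another application of Gronwall's inequality proves (D.1).

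Since $\Omega$ is an integer, the phase returns to its initial value at time $T$. The dynamic at multiples of $T$ is therefore given by the iterates of $\Phi$. In each part below, we choose $g$, then a sufficiently small $\eta$, and then apply Theorem 6.2.

**(i) Cycles.** Take $m=1$ and a target with $k$ zeros at which $g'<0$. Around these zeros, choose disjoint closed intervals $I$ on which $g'<0$. For small $\eta$, each set $(\mathbb R/\mathbb Z)\times I\times B^{L-3}$ is forward invariant.

By (D.1) with $T=1$, the map $\Phi$ is a contraction of $I\times B^{L-3}$. Its fixed point lies on an asymptotically stable periodic orbit, which is nonconstant because $\Omega>0$. Different intervals give different orbits.

**(ii) Chaos.** Let $M$ be the closed three-manifold carrying the suspension flow of the torus automorphism with matrix $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. By Whitney's theorem, embed $M$ in the interior of $B^7$.

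Identify a tubular neighborhood of $M$ with a disk bundle in its normal bundle. There, define $g$ as the lift of the suspension field by a metric connection, minus the radial field of the fibers. Its flow maps fibers to fibers and shrinks them by the factor $e^{-\tau}$. Use a cutoff to extend $g$ to a target on $B^7$.

Along $M$ there is an invariant splitting $\mathbb R^7=E^+\oplus E^0$. Here $E^+$ is the unstable line, and $E^0$ is spanned by the flow, stable and normal directions. For $\tau\ge0$, the derivative $Dg^\tau$ expands $E^+$ exponentially and is uniformly bounded on $E^0$. Extend the splitting continuously to the tubular neighborhood, and consider the cones
$$|u^0|+|u_v|\le|u^+|,\qquad u_b=u^++u^0 .$$

Choose $T$ large and then a sufficiently thin closed tube $\mathcal K$ around $M$. On $\mathcal K$, the derivative $D\Phi^0$ then maps these cones into the cones $|u^0|+|u_v|\le\frac12|u^+|$ and stretches their vectors by a factor of at least 3.

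For small $\eta$, the set $(\mathbb R/\mathbb Z)\times\mathcal K\times B^{L-9}$ is forward invariant, because $g$ points strictly into $\mathcal K$. By (D.1), $D\Phi$ preserves the cones and stretches their vectors by a factor of at least 2. The required bound on $\eta$ does not depend on $L$. Thus the flow $\tilde\varphi_\tau$ of (6.1) satisfies
$$\|D\tilde\varphi_{kT}\|\ge2^k,\qquad k\ge1,\tag{D.2}$$
at every point of this set, which has nonempty interior.

It remains to return to the original time. We have $\tilde\varphi_\tau(z)=\varphi_t(z)$, where $t=t(\tau,z)$ is defined by
$$\int_0^t\sigma(\varphi_{t'}(z))\,dt'=\tau .$$
Differentiate this identity with respect to $z$ and use the compactness of $\mathcal U$. For a constant $C'$ depending on the instance, this gives
$$t\le C'\tau,\qquad\|D\tilde\varphi_\tau(z)\|\le C'(1+t)\max_{0\le t'\le t}\|D\varphi_{t'}(z)\| .$$
Subexponential growth of $\|D\varphi_t(z)\|$ would therefore contradict (D.2). ∎
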